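# Online Decision Making with Unknown Latency and Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision often takes effect some rounds after it is issued, and the learner may never find out how many. If the latency is known to be at most $d$, the optimal regret with $n$ experts over $T$ rounds is of order $\sqrt{(d+1)T\ln n}$. Standard algorithms tuned for zero latency instead pay linearly in $d$. We give one deterministic algorithm that is told nothing about the latency and has regret $O\big(\sqrt{(d+1)T\ln n\,\ln(d+2)}\big)$ for all $d$ at once. We prove that the extra logarithm is necessary, and we determine the whole trade-off between different latency bounds up to a universal constant. The algorithm uses regularizers that depend on past decisions to enforce stage-wise constraints at many scales. It also handles general convex costs with memory. When the influence of old decisions decays polynomially, it improves the known regret exponents, even those for learners who know the decay.

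## 1 Introduction

In online optimization, a learner issues a decision $v^t$ in each of $T$ rounds and is then shown a convex cost $f^t$. Its regret compares its total cost with that of the best fixed decision, and $O(\sqrt T)$ regret is achievable [Shalev-Shwartz, 2012]. This theory assumes that the decision charged in a round is the one issued in that round. We study what happens when an older decision is charged and the learner cannot tell how old it is.

Consider an operator who broadcasts set-points to remote devices. Energy prices are public, so the operator knows what any set-point would have cost. However, each device applies its instructions late, by an amount that varies and is not reported. A large learning rate is right for a prompt device and a small one for a slow device. Since the latency leaves no trace in the feedback, the operator cannot estimate it or run a doubling trick on it.

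**Q1:** *Can a learner do nearly as well as if it knew its latency, without ever observing it?*

Now consider an adviser who publishes one portfolio for many clients. Some trade at once, some trade a month later, and some average the recent advice. Knowing their habits would not remove the difficulty, because the same sequence has to serve them all. It must react quickly, yet change little over long windows.

**Q2:** *Which stage-wise constraints make one sequence of decisions good at every time scale?*

Prompt and slow clients plainly want different things, so we also ask:

**Q3:** *What is the exact price of serving them together?*

### 1.1 Our Contributions and Paper Roadmap

Our method is related to an idea of Hebbar and Langbort [2023]. They recast a history-dependent cost as a stage-wise constraint, and enforce the constraint with a regularizer that depends on past decisions. They call this Follow-The-Adaptively-Regularized-Leader (FTARL). Their cost is an average over one window, and their tuning needs the window length or an upper bound on it.

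Section 2 sets up our problem and identifies the constraints asked for in **Q2**: for every $\varepsilon$, the decisions should stay within $\varepsilon$ of a short path. Section 3 introduces adaptive regularizers built from *anchors*, which record places the learner has been. Pulling the learner back toward an anchor produces a negative regret term, and we spend this term on lowering the learning rate.

Section 4 answers **Q1** and **Q3**. For $n$ experts and any $\rho\ge\sqrt{T\ln n}$, our algorithm has regret

$$O\left(\rho+\sqrt{dT\ln n\cdot\ln\Big(1+\frac{dT\ln n}{\rho^2}\Big)}\right)$$

under every latency sequence bounded by $d$, simultaneously for all $d\ge0$ (Theorem 5). A matching lower bound (Theorem 4) shows that this family is complete. For any algorithm there is a $\rho$ with which ours is within a constant factor of it at every $d$ (Corollary 6).

The upper bound extends to convex costs with Lipschitz memory. For experts it is within $O(\log^{3/2}T)$ of the minimax regret of every memory profile (Corollary 7). For example, if a decision of age $k$ has influence $k^{-3/2}$, the regret drops from $O(T^{2/3})$ to $\tilde O(\sqrt T)$.

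### 1.2 Related Work

Costs with memory were studied by Merhav et al. [2002], Arora et al. [2012] and Anava et al. [2015]. Kumar et al. [2023] allow unbounded memory. In our notation their $p=1$ bound has order $\sqrt{T(1+\sum_k kw_k)}$, and their lower bounds concern particular memory profiles. Qiu et al. [2026] and Jacobsen et al. [2026] adapt to time-varying memory lengths that the learner observes. The bound of Hebbar and Langbort [2023] scales with the supplied upper bound on the window, however short the true window is.

These analyses charge a lag of $k$ as $k$ single-step movements. That route cannot answer **Q1**: regret $O(\sqrt T)$ forces $\Omega(\sqrt T)$ total movement (compare Altschuler and Talwar [2018]), so the charge is of order $k\sqrt T$. We keep the single-step movement at this level and make the movement over $k$ steps grow nearly like $\sqrt k$. To our knowledge, it was not known whether this is possible.

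For delayed *feedback*, the $\sqrt{dT}$ rate is due to Weinberger and Ordentlich [2002]. Adaptation to unknown delays is well developed [Joulani et al., 2013; Quanrud and Khashabi, 2015; Zimmert and Seldin, 2020], as is adaptation to unknown batch lengths [Qiao and Wu, 2026]. In those problems the learner can see that feedback is missing. In ours, it sees the same thing at every latency.

Several ingredients have precedents. Kanade et al. [2012] let the negative regret of a fast learner pay for a slow one. Pulling an iterate toward a snapshot appears in Katyusha [Allen-Zhu, 2017] and Lookahead [Zhang et al., 2019]. Splitting a path into a uniformly small part and a short part is how Pisier and Xu [1988] control the variation of martingales. Our lower bound builds on the block construction of Weinberger and Ordentlich.

## 2 Problem Setup

Let $\mathcal X\subset\mathbb R^n$ be compact and convex, and let $\|\cdot\|$ be a norm with dual $\|\cdot\|_*$. We are given a continuous, $1$-strongly convex function $\psi:\mathcal X\to[0,B]$ with minimum $0$, where $B>0$.

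- For *experts*, $\mathcal X$ is the simplex with the $\ell_1$ norm, $\psi(v)=\ln n+\sum_e v_e\ln v_e$, and $B=\ln n$.
- For a Euclidean set of diameter $D$, we may take $B=D^2/2$.

The horizon $T$ is known. In round $t$ the learner issues $v^t\in\mathcal X$ and then sees a convex, $1$-Lipschitz function $f^t$. It uses a subgradient $g^t$ at $v^t$, with $\|g^t\|_*\le1$. We write $G^t=\sum_{s\le t}g^s$ and set $v^s=v^1$ for $s\le0$.

The true cost is $F^t(v^1,\dots,v^t)$, where $F^t(u,\dots,u)=f^t(u)$. The learner observes neither $F^t$ nor its value. Its policy regret is

$$\mathcal R_T=\sum_{t=1}^TF^t(v^1,\dots,v^t)-\min_{u\in\mathcal X}\sum_{t=1}^Tf^t(u).$$

Define the *oscillation* at lag $k$ by

$$\operatorname{osc}^t_k=\max_{0\le j\le k}\|v^t-v^{t-j}\|.$$

The costs have *memory profile* $w=(w_k)_{k\ge1}$, with $w_k\ge0$, if for all decision sequences

$$F^t(v^1,\dots,v^t)\le f^t(v^t)+\sum_{k\ge1}w_k\operatorname{osc}^t_k. \tag{1}$$

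Our main case is *latency*, where $F^t=f^t(v^{t-d_t})$ with $0\le d_t\le d$. It satisfies (1) with $w_d=1$ and all other weights zero. So does $f^t$ evaluated at any weighted average of the last $d+1$ decisions. A $1$-Lipschitz cost on the output $\sum_{k\ge0}M_kv^{t-k}$ of a linear system satisfies (1) with $w_k=\|M_k\|$.

The next lemma turns **Q1** into **Q2**.

**Lemma 1.** *Suppose that $\|v^t-z^t\|\le\varepsilon$ for all $t$, and that $\sum_{t<T}\|z^{t+1}-z^t\|\le\ell$. Then for all $k\ge1$ and $S\subseteq[T]$,*

$$\sum_{t\in S}\operatorname{osc}^t_k\le2\varepsilon|S|+k\ell.$$

*Proof.* Put $z^s=z^1$ for $s\le0$. The triangle inequality gives $\operatorname{osc}^t_k\le2\varepsilon+\sum_{s=t-k}^{t-1}\|z^{s+1}-z^s\|$. Each $s$ occurs for at most $k$ values of $t$. ∎

We call $z$ a *shadow* of the decisions. Our aim is a low-regret sequence that has, for every $\varepsilon$, a shadow of length roughly $B/\varepsilon$.

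## 3 Going Beyond a Single Learning Rate

### 3.1 Preliminaries on regularized leaders

Let

$$\Phi(\theta)=\max_{v\in\mathcal X}\{\langle\theta,v\rangle-\psi(v)\},$$

and let $P(\theta)$ be the maximizer. Appendix A proves the facts (I.1)–(I.5) that we need about these maps.

The usual regularized leader plays $v^{t+1}=P(-G^t/Q)$ for an inverse learning rate $Q$. Under latency $d$ its regret is $O(BQ+(d+1)T/Q)$, so the right $Q$ depends on $d$. The dependence is real. In one dimension, gradient descent with $Q\gg d$ loses about $d/(2Q)$ per round on a square wave of period $4d$ under latency $d$.

We could raise $Q$ when we see oscillation, but each added unit costs up to $B$ in regret, even at zero latency. We therefore need the oscillation itself to pay for the increase. Our rule for this fits the FTARL template of Hebbar and Langbort [2023],

$$v^{t+1}\in\arg\min_{v\in\mathcal X}\big\{\langle G^t,v\rangle+R^t(v)\big\}, \tag{2}$$

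in which $R^t$ may depend on past decisions.

### 3.2 Follow-The-Anchored-Leader

The state consists of a *leader* $(Q,\theta)$ and *anchors* $(q_i,\theta_i)$ for $i\ge1$. Each is a positive mass placed at a point of the dual space. For a parameter $\lambda>0$, we start from

$$Q=\lambda,\qquad q_i=2^{-i}\lambda,\qquad\theta=\theta_i=0.$$

The learner always plays $P(\theta)$. The state changes through two operations.

**Step.** After round $t$, set $\theta\leftarrow\theta-g^t/Q$.

**Merge$(i)$.** Compute

$$\bar\theta=\frac{Q\theta+q_i\theta_i}{Q+q_i},\qquad\gamma=Q\|P(\theta)-P(\bar\theta)\|^2+q_i\|P(\theta_i)-P(\bar\theta)\|^2,$$

$$\Delta=\min\Big\{q_i,\frac{\gamma}{4B}\Big\},\qquad\kappa=\frac{2\Delta}{Q+q_i}.$$

Move both $\theta$ and $\theta_i$ to $\bar\theta/(1+\kappa)$. Then add $\Delta$ to both $Q$ and $q_i$.

Masses never decrease, and $Q\ge q_i$ always holds. A merge preserves $Q\theta+q_i\theta_i$. Hence, after round $t$,

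$$Q\theta+\sum_iq_i\theta_i=-G^t. \tag{3}$$

The next decision therefore solves (2) with

$$R^t(v)=Q\psi(v)+\sum_iq_i\langle\theta_i,v\rangle. \tag{4}$$

Merges lower the learning rate. The following theorem shows that they do so at no cost in the regret bound.

**Theorem 2 (Anchored Regret Bound).** *For any schedule with finitely many merges between rounds, and any $u\in\mathcal X$,*

$$\sum_{t=1}^T\langle g^t,v^t-u\rangle\le2B\lambda+\frac{T}{2\lambda}.$$

*Proof.* Consider the potential

$$U=Q\big(\Phi(\theta)+B\big)+\sum_iq_i\big(\Phi(\theta_i)+B\big).$$

It starts at $2B\lambda$. By (I.3), the step in round $t$ increases it by at most $-\langle g^t,v^t\rangle+1/(2\lambda)$.

For a merge, apply (I.1) to $\theta$ and to $\theta_i$, both with $v=P(\bar\theta)$. Weighting the two inequalities by $Q$ and $q_i$ and adding gives

$$Q\Phi(\theta)+q_i\Phi(\theta_i)\ge(Q+q_i)\Phi(\bar\theta)+\gamma/2.$$

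By (I.5),

$$(Q+q_i+2\Delta)\,\Phi\big(\bar\theta/(1+\kappa)\big)\le(Q+q_i)\Phi(\bar\theta).$$

So the merge changes $U$ by at most $-\gamma/2+2B\Delta\le0$.

Finally, $\Phi(\vartheta)+B\ge\langle\vartheta,u\rangle$ for every $\vartheta$. By (3), the final value of $U$ is therefore at least $-\langle G^T,u\rangle$. Comparing this with the upper bound on $U$ proves the theorem. ∎

## 4 FTARL for Unknown Latency

### 4.1 Designing the Adaptive Regularizer

Theorem 2 leaves us free to choose when to merge. We give anchor $i$ a radius $\varepsilon_i$, and merge whenever the decision leaves the ball of that radius around $P(\theta_i)$. Each such exit multiplies $q_i$ by $1+\Omega(\varepsilon_i^2/B)$. Once $q_i$ is large, the learner is slow enough that this scale and all finer ones need no further attention.

> **Algorithm 1: FTARL for Unknown Latency**
>
> **Require:** $\rho\ge\sqrt{BT}$. Put $\lambda=\rho/B$, and $\varepsilon_i=2^i\rho/T$ for $i\ge0$.
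>
> Initialize the state as in Section 3.2, with all anchors active. For $t=1,\dots,T$:
>
> 1. Play $v^t=P(\theta)$, receive $g^t$, and perform **Step**.
> 2. While some active anchor $i$ has $\|P(\theta)-P(\theta_i)\|>\varepsilon_i$:
>    - perform **Merge**$(i)$;
>    - if now $q_i\ge2^i\lambda$, permanently deactivate anchors $1,\dots,i$.

An inactive anchor keeps its mass and position.

**Remark 3.** *Algorithm 1 is the FTARL rule (2) with the regularizer (4). In every round it satisfies the stage-wise constraint $\|v^t-P(\theta_i)\|\le\varepsilon_i$ for each active $i$.*

The algorithm is efficient. By (I.4), only the $O(\log T)$ anchors with $\varepsilon_i<\sqrt{8B}$ can ever merge. Proposition 9 shows that there are at most $43T$ merges in the entire run.

### 4.2 The Challenge of Unknown Latency

Before analyzing the algorithm, we establish what no learner can achieve. Part (a) below is the classical bound for a known latency, included for completeness. Part (b) is the price of not knowing the latency.

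**Theorem 4.** *There is a universal $c>0$ with the following property. Consider $n\ge2$ experts, linear costs with $\|g^t\|_\infty\le1$, a possibly randomized algorithm, and an integer $d\ge0$. Put $V=(d+1)T\ln n$.*

*(a) Under constant latency $d$, some cost sequence forces $\mathbb E[\mathcal R_T]\ge c\min\{T,\sqrt V\}$, even if $d$ is known.*

*(b) Suppose that at zero latency the algorithm has $\mathbb E[\mathcal R_T]\le\rho$ on every cost sequence. Then some fixed cost sequence and fixed latencies $d_t\le d$ force*

$$\mathbb E[\mathcal R_T]\ge c\min\Big\{T,\sqrt{V\ln(2+V/\rho^2)}\Big\}.$$

*Proof.* Replacing $v^t$ by its expectation given the past costs changes no expected cost, for any fixed costs and latencies. So we may assume that the algorithm is deterministic.

*Construction.* Let $b=\lfloor\log_2n\rfloor$ and $k=d+1$. Label the experts by vectors in $\{\pm1\}^b$, using every label at least once. Let $s_r\in\{\pm1\}^n$ list the $r$-th coordinates of the labels.

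Fix $J\ge1$ with $Jbk\le T$, and let $N=\lfloor T/(Jbk)\rfloor$. Divide the first $JbNk$ rounds into $J$ phases, each phase into $b$ segments, and each segment into $N$ blocks of length $k$. Any remaining rounds have zero cost.

Draw independent uniform signs: $\sigma_\beta$ for each block $\beta$, and $\xi_t$ for each round $t$. For a round $t$ in phase $j$, segment $r$ and block $\beta$, set

$$g^t=(a_j\sigma_\beta+\xi_t/2)\,s_r,\qquad a_j=2^{j-J}/4.$$

The decision $v^{t-d}$ depends only on costs from before block $\beta$. Hence

$$\mathbb E\langle g^t,v^{t-d}\rangle=0. \tag{5}$$

Let $t_j$ be the last round of phase $j$. The best expert at time $t_j$ can choose each of its $b$ label coordinates separately. By Jensen's inequality, we may discard all randomness except the block signs of phase $j$. Khintchine's inequality $\mathbb E|\sigma_1+\dots+\sigma_N|\ge\sqrt{N/2}$ [Szarek, 1976] then gives

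$$\mathbb E\min_eG^{t_j}_e\le-a_j\mu,\qquad\text{where}\quad\mu=bk\sqrt{N/2}\ge\tfrac12\sqrt{bkT/J}. \tag{6}$$

*Part (a).* If $bk\le T$, take $J=1$. By (5) and (6), the expected regret is at least $\sqrt{bkT}/8$.

If $bk>T$, use $b'=\min\{b,T\}$ label coordinates and blocks of length $k'=\lfloor T/b'\rfloor\le k$. Equation (5) still holds, and $T/2\le b'k'\le T$. The expected regret is then at least $T/12$.

*Part (b).* Put $x=bkT/\rho^2$ and

$$J=\min\big\{\lfloor\log_8x\rfloor-2,\ \lfloor T/(bk)\rfloor\big\}.$$

If $J<1$, then $x<512$ or $bk>T$, and part (a) suffices. Otherwise $x\ge64\cdot8^J\ge64J4^J$, so (6) gives $a_1\mu\ge2\rho$.

Define

$$h_t=\langle s_r,v^t-v^{t-d}\rangle,\qquad m_j=\sum_{t\text{ in phase }j}\mathbb E|h_t|.$$

The sign $\xi_t$ is independent of $(h_t,\sigma_\beta)$. With (5), this gives $\mathbb E\langle g^t,v^t\rangle\ge-a_j\mathbb E|h_t|$ in phase $j$.

Apply the zero-latency guarantee to the sequence whose costs are set to zero after phase $j$. Using (6),

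$$\sum_{l\le j}a_lm_l\ge a_j\mu-\rho\ge a_j\mu/2.$$

Divide by $a_j$ and sum over $j$. Since $\sum_{j\ge l}a_l/a_j\le2$, we obtain

$$\sum_lm_l\ge J\mu/4. \tag{7}$$

Now let $d_t\in\{0,d\}$ be whichever latency costs more in round $t$. The cost of that round is

$$\langle g^t,v^{t-d}\rangle+\big[(a_j\sigma_\beta+\xi_t/2)h_t\big]^+.$$

Conditionally on $(h_t,\sigma_\beta)$, the second term is at least $|h_t|/4$ with probability at least $1/2$. The first term has mean zero, and the best expert has nonpositive expected cost. By (7),

$$\mathbb E[\mathcal R_T]\ge\frac18\sum_lm_l\ge\frac1{64}\sqrt{JbkT}.$$

By the choice of $J$, this has the claimed order. The latencies are functions of the cost sequence, so some fixed realization attains the bound. ∎

The construction charges $\max\{f^t(v^t),f^t(v^{t-d})\}$, which is a convex cost with memory $d$. Part (b) therefore also applies to convex costs with a fixed but unobserved memory length.

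### 4.3 Regret Analysis

We now state our main result. We have not optimized the constants.

**Theorem 5.** *Run Algorithm 1 with $\rho\ge\sqrt{BT}$ on any cost sequence. For every $k\ge1$ and every nonempty $S\subseteq[T]$,*

$$\sum_{t\in S}\operatorname{osc}^t_k\le553\sqrt{kB|S|\,\log_2\Big(1+\frac{kBT^2}{|S|\rho^2}\Big)}. \tag{8}$$

*Moreover, simultaneously for all true costs $F^t$ and all profiles $w$ satisfying (1),*

$$\mathcal R_T\le\frac52\rho+553\sum_{k\ge1}w_k\sqrt{kBT\,\log_2\Big(1+\frac{kBT}{\rho^2}\Big)}. \tag{9}$$

*Proof.* We build a shadow at each scale $i\ge0$. For $i\ge1$, let $\tau\le T$ be the last round that starts with anchor $i$ active. For $i=0$, let $\tau=0$.

For $t\le\tau$, let $z^t$ be the value of $P(\theta_i)$ at the start of round $t$. For $t>\tau$, let $z^t=v^t$. By Remark 3, $\|v^t-z^t\|\le\varepsilon_i$ for all $t$. When $i=0$, this distance is zero.

The length of the shadow is

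$$\underbrace{\sum_{1\le t<\tau}\|z^{t+1}-z^t\|}_{(A)}+\underbrace{\|z^{\tau+1}-z^\tau\|}_{(B)}+\underbrace{\sum_{\tau<t<T}\|v^{t+1}-v^t\|}_{(C)},$$

where (B) is present only if $1\le\tau<T$. Appendix B bounds the sum of the three terms by $183(i+1)B/\varepsilon_i$.

Put $x=kBT^2/(|S|\rho^2)$ and $L=\log_2(1+x)$. Lemma 1 gives

$$\sum_{t\in S}\operatorname{osc}^t_k\le\frac{|S|\rho}{T}\Big(2^{i+1}\mathbf 1\{i\ge1\}+183(i+1)2^{-i}x\Big).$$

It remains to choose the scale.

- If $x\le1$, take $i=0$. Then $x\le L$, so the bracket is at most $183\sqrt{xL}$.
- If $x>1$, then $1<L\le x$. Take $i=\lceil\log_2\sqrt{xL}\,\rceil$. Then $\sqrt{xL}\le2^i\le2\sqrt{xL}$ and $i+1\le\log_2x+2\le3L$. The bracket is at most $(4+549)\sqrt{xL}$.

Since $(|S|\rho/T)\sqrt{xL}=\sqrt{kB|S|L}$, this proves (8).

By convexity and Theorem 2, for every $u\in\mathcal X$,

$$\sum_t\big(f^t(v^t)-f^t(u)\big)\le2\rho+\frac{BT}{2\rho}\le\frac52\rho.$$

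Combining this with (1), and with (8) for $S=[T]$, proves (9). ∎

The guarantee holds on every sequence, so the costs and latencies may be chosen adaptively.

**Corollary 6 (Unknown latency).**

*(i) With $\rho=\sqrt{BT}$, for every $d$ and all latencies $d_t\le d$,*

$$\mathcal R_T\le\tfrac52\sqrt{BT}+553\sqrt{dBT\log_2(1+d)}.$$

*(ii) With the same $\rho$, for all latencies,*

$$\mathcal R_T=O\Big(\sqrt{BT}+\sqrt{B\textstyle\sum_td_t}\,\log(2T)\Big).$$

*(iii) For experts with linear costs, let $\mathcal R^{\mathcal A}(d)$ be the worst-case expected regret of an algorithm $\mathcal A$ under latencies at most $d$. For every $\mathcal A$ there is a $\rho$ with which Algorithm 1 has regret at most $C\,\mathcal R^{\mathcal A}(d)$ for all $d$. The constant $C$ is universal.*

*Proof.* Part (i) is (9).

For (ii), we may assume $d_t<T$. Let $S_j=\{t:2^j\le d_t<2^{j+1}\}$. Apply (8) to each nonempty $S_j$ with $k=2^{j+1}$, where the logarithm is $O(\log 2T)$. There are $O(\log2T)$ such sets, and $\sum_j2^j|S_j|\le\sum_td_t$. The Cauchy–Schwarz inequality gives the claim.

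For (iii), let $\rho_0=\mathcal R^{\mathcal A}(0)$ and $\rho=\max\{\rho_0,\sqrt{T\ln n}\}$. Regret never exceeds $2T$, so we may cap each term of (9) at $2T$. The first term is then $O(\rho_0)$ by Theorem 4(a), and $\rho_0\le\mathcal R^{\mathcal A}(d)$. The second term is $O(\mathcal R^{\mathcal A}(d))$ by Theorem 4(b), applied with $\rho_0$. ∎

Part (i) also covers the history-average costs of Hebbar and Langbort [2023], with $d=H-1$. It gives $O(\sqrt{TH\ln n\ln(H+1)})$ regret for every window length $H$ at once, with no upper bound on $H$ supplied.

The bound (9) grows essentially like $\sum_kw_k\sqrt k$, where earlier bounds have $\sqrt{\sum_kkw_k}$. For heavy-tailed profiles this is a gain even over learners who know $w$.

**Corollary 7 (Every memory profile).** *Consider $n\ge2$ experts, $T\ge2$, and a profile with $\sum_kw_k\le1$. Let $W_0=1$ and $W_k=\sum_{l\ge k}w_l$ for $k\ge1$, and put*

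$$\Lambda(w)=\max_{0\le k\le T}W_k\min\big\{T,\sqrt{(k+1)T\ln n}\big\}.$$

*Every learner, even one that knows $w$, has worst-case expected regret $\Omega(\Lambda(w))$ on costs with profile $w$. Algorithm 1 with $\rho=\sqrt{T\ln n}$ has regret $O(\Lambda(w)\log^{3/2}T)$ for all such $w$ at once.*

*Proof.* Oscillation is nondecreasing in the lag. Hence the cost $F^t=W_k\langle g^t,v^{t-k}\rangle$ has profile $w$, and Theorem 4(a) gives the lower bound.

For the upper bound, group the lags into dyadic ranges. Oscillation is constant in $k$ for $k\ge T$, so

$$\sum_kw_k\operatorname{osc}^t_k\le\sum_{j=0}^{\lfloor\log_2T\rfloor}W_{2^j}\operatorname{osc}^t_{2^{j+1}}.$$

Sum over $t$. By (8) and the bound $\operatorname{osc}^t_k\le2$, each $j$ contributes $O(\Lambda(w)\sqrt{\log T})$. The regret on the functions $f^t$ is at most $\min\{2T,\tfrac52\sqrt{T\ln n}\}=O(\Lambda(w))$. ∎

For example, fix $n$ and let $w_k\propto k^{-a}$ with $1<a<2$. The single-rate analysis bounds the regret by a multiple of

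$$Q+T\sum_kw_k\min\{1,k/Q\},$$

whose minimum over $Q$ has order $T^{1/a}$. Corollary 7 shows that the true rate is $\tilde\Theta(T^{\max\{1/2,\,2-a\}})$, which is polynomially smaller throughout this range. For $a>3/2$, (9) gives $O(\sqrt T)$ with no logarithm.

## 5 Conclusions & Future Work

A learner need not know, or even observe, how late its decisions take effect. If it retains the optimal zero-latency regret, the price at latency bound $d$ is a factor of order $\sqrt{\ln(d+2)}$, until the regret becomes linear in $T$. The regularizers that achieve this use past decisions both to enforce stage-wise constraints and to pay for slowing down.

Our lower bound uses latencies that vary over time. For linear costs with a constant unknown latency, the upper bound applies, but we do not know whether its logarithm is needed. The logarithmic gap in Corollary 7 also remains, as does the corresponding question under bandit feedback.

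## Appendix A: Some useful identities and lemmas

For all $\theta,\theta'$, all $v\in\mathcal X$ and all $\kappa\ge0$:

$$\Phi(\theta)\ge\langle\theta,v\rangle-\psi(v)+\tfrac12\|v-P(\theta)\|^2, \tag{I.1}$$

$$\|P(\theta)-P(\theta')\|\le\|\theta-\theta'\|_*, \tag{I.2}$$

$$\Phi(\theta')\le\Phi(\theta)+\langle\theta'-\theta,P(\theta)\rangle+\tfrac12\|\theta'-\theta\|_*^2, \tag{I.3}$$

$$\Phi(0)=0,\qquad\operatorname{diam}\mathcal X\le\sqrt{8B}, \tag{I.4}$$

$$(1+\kappa)\,\Phi\Big(\frac{\theta}{1+\kappa}\Big)\le\Phi(\theta),\qquad\Big\|P(\theta)-P\Big(\frac{\theta}{1+\kappa}\Big)\Big\|^2\le\kappa B. \tag{I.5}$$

*Proof.* Inequality (I.1) is strong concavity at the maximizer.

Write $p=P(\theta)$ and $p'=P(\theta')$. Adding (I.1) at $(\theta,p')$ and at $(\theta',p)$ gives $\langle\theta-\theta',p-p'\rangle\ge\|p-p'\|^2$, which implies (I.2).

Next, (I.1) at $(\theta,p')$ gives

$$\Phi(\theta')\le\Phi(\theta)+\langle\theta'-\theta,p\rangle+\langle\theta'-\theta,p'-p\rangle-\tfrac12\|p'-p\|^2.$$

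The last two terms sum to at most $\tfrac12\|\theta'-\theta\|_*^2$, which proves (I.3).

We have $\Phi(0)=-\min\psi=0$. Then (I.1) at $\theta=0$ gives $\|v-P(0)\|^2\le2B$, which proves (I.4).

The first part of (I.5) holds because $\psi\ge0$. For the second, take $\theta'=\theta/(1+\kappa)$. Add (I.1) at $(\theta,p')$ to $1+\kappa$ times (I.1) at $(\theta',p)$. This gives

$$(1+\kappa/2)\|p-p'\|^2\le\kappa\big(\psi(p)-\psi(p')\big)\le\kappa B.\qquad∎$$

**Claim 8 (One merge).** *Consider a merge of anchor $i$ in Algorithm 1, and let $\delta=\Delta/q_i\le1$, where $q_i$ is the mass before the merge. Then $\delta>\varepsilon_i^2/(32B)$. Moreover, $P(\theta)$ and $P(\theta_i)$ each move by at most $29B\delta/\varepsilon_i$.*

*Proof.* Let $\alpha=\|P(\theta)-P(\bar\theta)\|$ and $\alpha'=\|P(\theta_i)-P(\bar\theta)\|$. We first show that

$$\alpha^2+\alpha'^2\le16B\delta. \tag{10}$$

If $\delta=1$, this follows from (I.4). Otherwise $Q\ge q_i$ gives $\alpha^2+\alpha'^2\le\gamma/q_i=4B\delta$.

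The merge was triggered, so $\varepsilon_i<\alpha+\alpha'\le\sqrt{32B\delta}$. This is the first assertion.

Since $Q\ge q_i$, we have $\kappa\le\delta$. By (I.5), the new common point is within $\sqrt{B\delta}$ of $P(\bar\theta)$. By (10), each of the two points therefore moves by at most

$$5\sqrt{B\delta}\le\frac{5\sqrt{32}\,B\delta}{\varepsilon_i}\le\frac{29B\delta}{\varepsilon_i}.\qquad∎$$

**Proposition 9 (All merges).** *The merges of anchor $i$ move $P(\theta)$ by at most $87iB/\varepsilon_i$ in total, and the same bound holds for $P(\theta_i)$. Algorithm 1 performs at most $43T$ merges.*

*Proof.* Each merge multiplies $q_i$ by $1+\delta\le2$. The mass starts at $2^{-i}\lambda$ and is below $2^i\lambda$ before every merge, so it stays below $2^{i+1}\lambda$. Since $\delta\le\log_2(1+\delta)$ on $[0,1]$, the merges of anchor $i$ satisfy

$$\sum\delta\le2i+1\le3i.$$

Claim 8 now gives the movement bound.

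Claim 8 also bounds the number of merges of anchor $i$ by $96iB/\varepsilon_i^2\le96iT/4^i$, using $\rho^2\ge BT$. These bounds sum to less than $43T$. In particular, every while-loop terminates. ∎

## Appendix B: Bounding terms (A), (B) and (C)

### B.1 Bounding term (A)

The point $\theta_i$ changes only in merges of anchor $i$. By Proposition 9,

$$(A)\le87iB/\varepsilon_i.$$

### B.2 Bounding term (B)

This term is present only if anchor $i$ is deactivated. In that case some anchor $l\ge i$ has merged, so $\varepsilon_i\le\varepsilon_l<\sqrt{8B}$ by (I.4). Hence

$$(B)\le\sqrt{8B}\le8B/\varepsilon_i.$$

### B.3 Bounding term (C)

From the start of round $\tau+1$ onward, $Q\ge2^i\lambda$. For $i=0$ this holds from initialization. For $i\ge1$, deactivation means that $Q\ge q_l\ge2^l\lambda$ for some $l\ge i$.

By (I.2), the remaining steps move the decision by at most $T/(2^i\lambda)=B/\varepsilon_i$ in total. Only anchors $l>i$ can still merge. By Proposition 9,

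$$(C)\le\frac B{\varepsilon_i}+\sum_{l>i}\frac{87\,lB}{\varepsilon_l}=\big(1+87(i+2)\big)\frac B{\varepsilon_i}.$$

Adding the three bounds gives

$$(A)+(B)+(C)\le(174i+183)\frac B{\varepsilon_i}\le183(i+1)\frac B{\varepsilon_i},$$

as used in Theorem 5.
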